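# Time constants and delays as a hidden route to instability in linear random neuronal networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** The spread of time-integrated covariances is used to infer the spectral radius $R$ of a neuronal network, and hence its distance to instability. These covariances do not depend on time constants or delays, but stability does. We determine how much temporal heterogeneity, assigned with knowledge of the weights, a linear network of $N$ units with independent centered Gaussian weights can tolerate. To leading order for $N\to\infty$ followed by $R\uparrow1$, the critical spread is $\pm2(1-R^2)$ for time constants and $\pm(1-R^2)\sqrt{2\pi/N}$ for delays, in units of the reference time constant. For delays we locate the threshold within a factor two at every $0<R<1$. In large networks without delays, two suitably assigned time constants cause instability whenever $0.83\le R<1$, whereas no assignment with bounded ratio stabilizes $R>1$.

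---

A large network with random connections loses linear stability when the spectral radius $R$ of its connectivity reaches one [1,2]. Dahmen, Diesmann and Helias [3] showed by mean-field theory that this radius can be read from the activity. If $\Delta$ is the standard deviation of the integral cross-covariances divided by the mean auto-covariance, then $1-R^2\approx(1+N\Delta^2)^{-1/2}$. Applied to motor cortex, the relation gives a radius close to one. It was later tested in structured and spiking networks [4] and extended to the full spectrum of the covariance matrix [5].

One attraction of this method is that integral covariances are independent of all time constants and delays. For the same reason, no statistic of them can detect an instability caused by these parameters. The size of this blind spot limits every refinement of the method.

Existing theory suggests that the blind spot is harmless. Time constants drawn independently of the weights leave the transition at $R=1$ [6–8], and the rightmost spectral edge also stays on the real axis in a recent sparse model [9]. A common delay does not lower the threshold for independent weights [10,11]. Timing that depends on the weights is less well understood. In balanced networks, a small lag between excitation and inhibition acts as strong derivative feedback [12]. Stability for all time constants is known as D-stability. The classical Lyapunov criterion [13] guarantees it for $R<1/\sqrt2$, which leaves open whether it persists up to $R=1$.

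We here show that it does not, and we find the sharp tolerance of large Gaussian linear networks near $R=1$. Worst-case problems of this kind are the subject of robust control [14], whose small-gain argument is our starting point. An exact identity for the resolvent, combined with the delocalization of its singular vectors, bounds the effect of every possible assignment. An assignment built from these singular vectors attains the bound. The resulting instability leaves no trace in the integral covariances. This differs from the ecological examples of Ref. [15], where a soft mode is masked by weak forcing, localization or background fluctuations.

We consider the model of Ref. [3] with zero mean weight,

$$\tau_i\,\dot x_i(t)=-x_i(t)+\sum_{j=1}^N W_{ij}\,x_j(t-d_{ij})+\xi_i(t),\tag{1}$$

where the $W_{ij}\sim\mathcal N(0,R^2/N)$ are independent and $\xi$ is white noise of strength $D$. The roots of the network are the numbers $\lambda$ at which $\mathrm{diag}(1+\lambda\tau_i)-(W_{ij}e^{-\lambda d_{ij}})$ is singular. It is *stable* if all roots have negative real part and *unstable* if one has positive real part. Every stable network with weights $W$ has the integral covariances $D(1-W)^{-1}(1-W^T)^{-1}$.

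We measure time in units of a reference time constant, fix a base delay $d\ge0$, and call the timing *admissible* if

$$|\tau_i-1|\le\eta<1,\qquad d\le d_{ij}\le d+2\delta,\qquad \delta=\frac{\theta}{R}\sqrt{\frac{\pi}{2N}}.\tag{2}$$

The timing may depend on $W$. We write $\epsilon=1-R^2$.

**Theorem.** *For the Gaussian network (1), each statement holds with probability tending to one as $N\to\infty$, with $R,d,\eta,\theta,\Lambda$ fixed.*

*(A) Let $0<R<1$. If $\eta+\theta<\epsilon$, every admissible timing is stable. If $\theta>2\epsilon$, some admissible timing with all $\tau_i=1$ is unstable.*

*(B) For every $\gamma>0$ and $d\ge0$ there is $R_0<1$ such that the following holds for $R_0<R<1$. If $\eta+\theta\le(2-\gamma)\epsilon$, every admissible timing is stable. If $\eta\ge(2+\gamma)\epsilon$, some admissible timing with all $d_{ij}=d$ is unstable.*

*(C) Let all delays vanish and drop the restriction (2). There is $R_1>1/\sqrt2$ such that, for $R<R_1$, all positive time constants give a stable network. For $0.83\le R<1$, two values that depend only on $R$ can be assigned as time constants so that the network is unstable. For $R>1$ and any $\Lambda$, every assignment with $\tau_{\max}/\tau_{\min}\le\Lambda$ is unstable.*

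All estimates below hold with probability tending to one. The symbol $o(1)$ refers to $N\to\infty$, and $o_\epsilon(1)$ to $N\to\infty$ followed by $\epsilon\to0$. We write $|v|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $G(z)=(z-W)^{-1}$.

We use three known results. First, $W/R$ converges strongly to a circular operator $c$, also jointly with a deterministic projection of convergent normalized rank, which becomes free from $c$ [16]. This means that normalized traces and norms of polynomials in these matrices and their transposes converge. The same then holds for inverses whose limits exist, uniformly on compact parameter sets, and any fixed number of leading singular values tend to the limiting norm. If $M$ is free from $c$, the spectral radius of $Mc$ is at most $\|M\|$ [17].

Second, the limiting singular value distribution of $1-W$ has no atom at zero for any $R$, and for $R>1$ [18]

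$$N^{-1}\ln|\det(1-W)|\to\ln R-\tfrac12(1-R^{-2})>0.\tag{3}$$

Third, for $|z|=r>R$ the least singular value of $z-W$ tends to a number $\sigma(r)$ computed by Haagerup, Kemp and Speicher [19]. With $k=\sqrt{1+8r^2/R^2}$,

$$\sigma(r)^2=\frac{R^2(k-3)^3}{8(k-1)}=\max_{R^2\le q\le r^2}\Big(1-\frac{R^2}{q}\Big)\frac{(r^2-q)^2}{r^2}.\tag{4}$$

The two expressions agree because the maximizer solves $2q^2-R^2q-R^2r^2=0$, so that $q=R^2(1+k)/4$.

The margin $\epsilon$ originates in an exact property of Eq. (4). Put $r^2=1+\omega^2$ and $q=(1+R^2)/2$. The identity

$$(r^2-q)^2=4q(1-q)\,r^2\omega^2+(R^2r^2-q)^2$$

gives $\sigma^2\ge\epsilon^2\omega^2$. The last term vanishes at $r^2=q/R^2$, and there this $q$ is the maximizer. Hence, for every $0<R<1$,

$$\min_{\omega>0}\frac{\sigma(\sqrt{1+\omega^2})}{\omega}=1-R^2,\qquad\text{attained at }\ \omega_*=\sqrt{\frac{1-R^2}{2R^2}}.\tag{5}$$

The stability statement in (A) follows directly. Write $\tau_i=1+\eta_i$ and $d_{ij}=\bar d+\delta_{ij}$ with $\bar d=d+\delta$. Multiplied by $e^{\lambda\bar d}$, the characteristic matrix becomes $z-W+E$, where $z=(1+\lambda)e^{\lambda\bar d}$ and

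$$E=\lambda e^{\lambda\bar d}\,\mathrm{diag}(\eta_i)+\big(W_{ij}(1-e^{-\lambda\delta_{ij}})\big).\tag{6}$$

The homogeneous network $E=0$ is stable, because $|z|\ge1$ for $\mathrm{Re}\,\lambda\ge0$. Along any path of timings, roots in this half-plane remain bounded at fixed $N$. By Rouché's theorem, stability can therefore be lost only through a root $\lambda=i\omega$.

The matrix $(|W_{ij}|)$ is the constant matrix with entries $R\sqrt{2/(\pi N)}$ plus a matrix of norm $O(1)$. Thus $\|E\|\le(\eta+\theta+o(1))|\omega|$ on the imaginary axis. The least singular value of $z-W$ is at least $(1-o(1))\sigma(|z|)$, uniformly in $\omega$. For large $\omega$ this only uses $\|W\|\le3$. By Eq. (5), no imaginary root exists if $\eta+\theta<\epsilon$.

To gain the factor two in (B), we show that a null vector must look like Gaussian noise. Let $\epsilon$ be small, $\eta+\theta\le2\epsilon$, and $(z-W+E)v=0$ at $\lambda=i\omega$ with $|v|=1$. Taking $q$ at the midpoint in Eq. (4) gives $\sigma(r)^2\ge(r^2-R^2)^3/(8r^4)$. Comparison with $\|E\|$ forces $\omega^2\asymp\epsilon$. Consequently $\|G\|=O(\epsilon^{-3/2})$, $\|E\|=O(\epsilon^{3/2})$ and $|\mathrm{Im}\,z|\asymp\sqrt\epsilon$, with constants depending only on $d$. Set $u=G^*v/|G^*v|$. From $v=-GEv$ we get

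$$-u^*Ev=\frac1{|G^*v|}\ge(1-o(1))\,\epsilon|\omega|.\tag{7}$$

In particular $v=Gy$ and $u=G^*y'$ with $|y|,|y'|=O(\epsilon^{3/2})$.

Products of two resolvents are much smaller than $\epsilon^{-3}$:

$$\|G^2\|,\ \|\bar GG\|,\ \|G^TG\|,\ \|GG^T\|=O(\epsilon^{-5/2}).\tag{8}$$

The first bound is Cauchy's estimate for $G'=-G^2$ on a disk of radius $\epsilon/4$. The second follows from $\bar GG=(\bar G-G)/(z-\bar z)$.

For the third, represent $c=\ell_1+\ell_2^*$ by two isometries with orthogonal ranges [20]. Put $a=R/z$, $L_j=(1-a\ell_j)^{-1}$ and $L_j'=(1-a\ell_j^*)^{-1}$. Then $(1-ac)^{-1}=L_1L_2'$ and $(1-ac^*)^{-1}=L_2L_1'$. Expanding in powers of $a$ gives $(1-a^2)L_1'L_1=1+a\ell_1L_1+aL_1'\ell_1^*$, and so

$$(1-a^2)(1-ac^*)^{-1}(1-ac)^{-1}=L_2L_2'+aL_2\ell_1(1-ac)^{-1}+a(1-ac^*)^{-1}\ell_1^*L_2'.$$

The isometries $\ell_2^n\ell_1$ have orthogonal ranges, so $\|L_2\ell_1\|=\|\ell_1^*L_2'\|=(1-|a|^2)^{-1/2}$. Each term on the right is thus $O(\epsilon^{-2})$, while $|1-a^2|\asymp\sqrt\epsilon$. Strong convergence gives the third bound, and replacing $W$ by $W^T$ gives the fourth. Equation (8) implies

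$$u^*v,\ u^Tv,\ v^Tv,\ u^Tu=O(\sqrt\epsilon).\tag{9}$$

We also need a Dvoretzky-type property of random subspaces [21]. For every $\beta>0$ there is $\alpha>0$ such that a uniformly random real subspace $\mathcal V$ of dimension at most $\alpha N$ satisfies

$$\Big|\sum_i|\mathrm{Im}\,\bar u_iv_i|-\mathbb E\,|\mathrm{Im}\,\bar UV|\Big|\le\beta,\qquad \sum_i|w_i|\le\Big(\sqrt{2/\pi}+\beta\Big)\sqrt N\,|w|.\tag{10}$$

This holds simultaneously for all $u,v$ in the unit ball of $\mathcal V+i\mathcal V$ and all $w\in\mathcal V$. Here $U=\zeta^Tu$ and $V=\zeta^Tv$ for a standard real Gaussian vector $\zeta$. To see it, realize $\mathcal V$ as the range of a Gaussian matrix divided by $\sqrt N$, which is an isometry up to $O(\sqrt\alpha)$. For fixed coefficient vectors, Bernstein's inequality bounds the failure probability by $2e^{-c_\beta N}$. Both normalized sums are Lipschitz, and a sufficiently fine net has $e^{C_\beta\alpha N}$ points. A union bound finishes the argument for small $\alpha$.

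Let $\mathcal V$ be spanned by the left and right singular vectors of $1-W/R$ that belong to its $\lfloor\alpha N/2\rfloor$ smallest singular values. It is uniformly distributed by orthogonal invariance. The other singular values exceed a positive constant that depends only on $\alpha$. Since $(1-W/R)v$ and $(1-W/R)^Tu$ are $O(\sqrt\epsilon)$, both vectors lie within $o_\epsilon(1)$ of $\mathcal V+i\mathcal V$. We may thus apply Eq. (10) to them with arbitrarily small $\beta$.

By Eq. (9), $U$ and $V$ approach independent standard complex Gaussians, for which $\mathbb E|\mathrm{Im}\,\bar UV|=1/2$. Moreover $\sum_j|\mathrm{Im}\,e^{i\varphi}v_j|\le(1+o_\epsilon(1))\sqrt{N/\pi}$ for every $\varphi$. The same bound for $u$, averaged over $\varphi$, gives $\sum_i|u_i|\le(1+o_\epsilon(1))\sqrt{\pi N}/2$. Therefore

$$\sum_i|\mathrm{Im}\,\bar u_iv_i|\le\tfrac12+o_\epsilon(1),\qquad\frac1N\sum_{i,j}|\mathrm{Im}\,\bar u_iv_j|\le\tfrac12+o_\epsilon(1).\tag{11}$$

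Expanding the exponentials in Eq. (6) yields

$$|\mathrm{Re}\,u^*Ev|\le|\omega|\eta\Big(\sum_i|\mathrm{Im}\,\bar u_iv_i|+|\omega|\bar d\Big)+|\omega|\delta\sum_{i,j}|W_{ij}|\,|\mathrm{Im}\,\bar u_iv_j|+o(1).$$

We have $|\mathrm{Im}\,\bar u_iv_j|=|u_i||v_j||\sin(\arg v_j-\arg u_i)|$, and the Fourier series of $|\sin|$ converges absolutely. Replacing $|W_{ij}|$ by its mean therefore changes the double sum by $O(1)$, uniformly in $u$ and $v$. By Eq. (11), the right-hand side is at most $|\omega|(\eta+\theta)(\frac12+o_\epsilon(1))+o(1)$. Together with Eq. (7), this gives $\eta+\theta\ge(2-o_\epsilon(1))\epsilon$ and proves the stability statement in (B).

The destabilizing assignments require three further tools. The first is that, for fixed $n\ge1$,

$$\sup_{D_1,\dots,D_n}N^{-1}\big|\mathrm{tr}(D_1W\cdots D_nW)\big|\to0,\tag{12}$$

where the $D_j$ are diagonal with $\|D_j\|\le1$. For fixed $D_j$, Wick's theorem bounds the second moment of the trace by $\mathbb E(\mathrm{tr}\,W^n)^2=o(N^2)$. On the set $\|W\|\le3R$, the normalized trace is $O(N^{-1/2})$-Lipschitz in the Frobenius norm. By Gaussian concentration, a fixed deviation on this set has probability $e^{-\Omega(N^2)}$. A net for the $D_j$ has only $e^{O(N)}$ points, which proves Eq. (12).

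The second tool handles the dependence of the timing on $W$. We generate $W=OW_0O^T$ from a Gaussian matrix $W_0$ and an independent Haar orthogonal matrix $O$. We select a few vectors as functions of $W_0$ and rotate them by $O$. Let $Y$ be an orthonormal frame for their real and imaginary parts, selected and rotated in the same way, and put $P=YY^T$. The frame is uniformly distributed, so the empirical distribution of the rows of $\sqrt N\,Y$ tends to the standard Gaussian, together with its moments.

Condition on $W_0$, $Y$ and any independent auxiliary randomness. Let $p,q$ be bounded vectors and $K$ a bounded traceless diagonal matrix, all determined by these data. Let $B$ be a multiple of $W(1-gW)^{-1}$ with $|g|R<1$. Then, for fixed $n\ge0$,

$$p^TB(KB)^nq=p^T(PBP)(KPBP)^nq+o(1).\tag{13}$$

This is a linear instance of the state evolution known from message passing [22], and it has a short direct proof.

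Let $X=(KB)^n$ and $F=p^TB(1-P)Xq$. Choose an orthonormal basis $e_1,\dots,e_{N'}$ of $Y^\perp$ and set $J_{ij}=e_ie_j^T-e_je_i^T$. The conditional law of $B$ is invariant under the rotations generated by $\partial_{ij}B=[J_{ij},B]$. Hence

$$\sum_{i,j}\mathbb E\,\partial_{ij}\big[(p^TBe_i)(e_j^TXq)\,\bar F\big]=0.$$

Differentiating the first factor gives $(N'-1)|F|^2+O(1+|\mathrm{tr}\,B|)$. Differentiating the second inserts $J_{ij}$ after an initial segment $X_1=K,KB,KBK,\dots$ of $X$, and each insertion contributes $O(1+|\mathrm{tr}\,X_1|)$. Differentiating the third gives $O(1)$. All these traces are $o(N)$, by $\mathrm{tr}\,K=0$ and Eq. (12), since $B$ is a uniformly convergent power series in $W$ without constant term. Thus $F\to0$. The case $n=0$ for $B^T$ also gives $p^T(1-P)BY\to0$. Equation (13) follows by induction on $n$.

The third tool turns approximate roots into exact ones. Let $\mathrm{Re}\,\lambda_0>0$, and let $\Phi$ be analytic and bounded, uniformly in $N$, on a fixed neighborhood of the segment $[0,\lambda_0]$. If $|\Phi(0)|$ is bounded below and $\Phi(\lambda_0)\to0$, then the theorems of Montel and Hurwitz give a zero of $\Phi$ with positive real part. We apply this to determinants of finite-rank perturbations, as is usual for outlier eigenvalues [23].

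We now construct the delays in (A). Let $\theta>2\epsilon$. By Eq. (5) there is $\lambda_0$ near $i\omega_*$ with $\mathrm{Re}\,\lambda_0>0$ and $\theta|\lambda_0|>2\sigma$, where $\sigma=\sigma(|z|)$ and $z=(1+\lambda_0)e^{\lambda_0d}$. Choose a unit vector $u$ in the span of the four leading right singular vectors of $G(z)$, and set $v=Gu/|Gu|$. We can require $u^Tu=u^Tv=v^Tv=0$, because three homogeneous quadrics in $\mathbb C^4$ have a common nonzero solution. The pairs $\sqrt N(u_i,v_i)$ are then asymptotically circular complex Gaussian, with correlation $\rho=v^*u$.

The phase of $\rho$ is fixed by Eq. (4). For small complex $h$,

$$|(z+h-W)v|^2=\sigma^2+2\sigma\,\mathrm{Re}(h\bar\rho)+|h|^2+o(1)\ge\sigma(|z+h|)^2-o(1).$$

Comparing first orders in $h$ gives $\rho/z\to\sigma'(|z|)/|z|\ge0$.

For a real trigonometric polynomial $b(\varphi)=\sum_mb_me^{im\varphi}$ with $|b|\le1$, we set

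$$\delta_{ij}=\delta\,\mathrm{sgn}(W_{ij})\,b(\arg u_i-\arg v_j).\tag{14}$$

Let $f_m$ and $h_m$ have entries $e^{im\arg u_i}/\sqrt N$ and $e^{im\arg v_i}/\sqrt N$. Replacing $|W_{ij}|$ by its mean shows that $E=\lambda\theta Z+o(1)$ in operator norm, where $Z=\sum_mb_mf_mh_m^*$ has bounded rank. The roots near $[0,\lambda_0]$ are therefore the zeros of a bounded analytic function $\Phi=\det[1+\lambda\theta Z(G+o(1))]$ with $\Phi(0)=1$.

Up to $o(1)$, Gaussian averaging gives $Pf_1=\frac{\sqrt\pi}2u$, $Ph_1=\frac{\sqrt\pi}2v$, $Ph_{-1}=\frac{\sqrt\pi}2\bar v$, and $Ph_m=0$ otherwise. It also gives $h_m^*f_1=0$ for $m\ne1$, and $h_1^*f_1=\frac\pi4\rho H$ with $H={}_2F_1(\frac12,\frac12;2;|\rho|^2)\ge1$ [24]. Apply Eq. (13) with $n=0$ and $B=G-1/z$. Since $v^TBu=0$, we find $h_m^*Gf_1\to0$ for $m\ne1$, while

$$h_1^*Gf_1\to\mu=\frac\pi4\Big[\frac1\sigma+\frac\rho z(H-1)\Big]\ge\frac{\pi}{4\sigma}.\tag{15}$$

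Thus $ZGf_1=b_1\mu f_1+o(1)$. Scaled and shifted Fejér means of a square wave realize every $b_1$ with $|b_1|<2/\pi$. Because $\theta|\lambda_0|>2\sigma$, this includes $b_1=-1/(\lambda_0\theta\mu)$. Then $\Phi(\lambda_0)\to0$, which completes the proof of (A).

Time constants perturb the network at full rank, yet a determinant of fixed size still detects the instability. Let all delays equal $d$, and let the $\tau_i$ take two values, assigned as a function of the conditioning data. By changing $o(N)$ assignments, we make the size of each class deterministic. The roots are the points where $1-MW$ is singular, with $M=\mathrm{diag}[e^{-\lambda d}/(1+\lambda\tau_i)]$. Put

$$g=N^{-1}\mathrm{tr}\,M,\qquad K=M-g,\qquad B=W(1-gW)^{-1},$$

and write $K_Y=Y^TKY$ and $B_Y=Y^TBY$. We claim that the network is unstable if

$$\det(1-K_YB_Y)\to0\quad\text{at some fixed }\lambda_0\text{ with }\mathrm{Re}\,\lambda_0>0.\tag{16}$$

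To prove this, draw an independent uniform frame $Y'$. Choose an orthogonal $Q$, depending only on $Y$ and $Y'$, such that $QY=Y'$ and $Q-1$ has bounded rank. Then $QO$ is Haar distributed and independent of $W_0$ and $M$. Up to a joint permutation, $M$ and $W'=QWQ^T$ are therefore a deterministic matrix and a Gaussian matrix. Since $\|M\|\le1$ for $\mathrm{Re}\,\lambda\ge0$, strong convergence bounds $(1-MW')^{-1}$ on a neighborhood of $[0,\lambda_0]$.

The difference $W-W'$ has bounded rank and norm. By the Woodbury formula and Cramer's rule, both

$$\Phi=\frac{\det(1-MW)}{\det(1-MW')},\qquad\Psi=\Phi\,\big[1+K_YY^TW(1-MW)^{-1}Y\big]$$

are analytic and bounded there. At $\lambda=0$ we have $M=1$, so $|\Phi(0)|$ is bounded below. Near $\lambda=0$ the matrix $K$ is small and $W(1-MW)^{-1}=\sum_nB(KB)^n$. Equation (13) then gives $(1-K_YB_Y)\Psi-\Phi\,1\to0$. By Vitali's theorem this extends to $\lambda_0$. Taking determinants shows that Eq. (16) forces $\Phi(\lambda_0)\to0$, which proves the claim.

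For the instability statement in (B) it suffices to take $\eta=(2+\gamma)\epsilon$. Let $\tau_i=1+\eta b_i$, with signs $b_i=\pm1$ in equal proportions, and $\lambda_0=i\omega_*+\epsilon^3$. Up to $o(1)$ we have $K=-\kappa\,\mathrm{diag}(b_i)$ with $\kappa=g\lambda_0\eta/(1+\lambda_0)$. Moreover $B=z^2G(z)-z$, where now $z=1/g$ and $|z|^2=1+\omega_*^2+O(\epsilon^3)$. Equation (5) and the first bound in Eq. (8) give

$$|\kappa|\,\|B\|=2+\gamma+o_\epsilon(1),\qquad\|B^2\|=o_\epsilon(1)\,\|B\|^2.\tag{17}$$

Choose a unit vector $u_0$ in the span of the seven leading right singular vectors of $B$ that solves the six equations $(B^ju_0)^TB^lu_0=0$, $0\le j\le l\le2$. Let $v_0=Bu_0/|Bu_0|$. Equation (17) gives $|Bv_0|=o_\epsilon(1)\|B\|$. Since $B^*v_0=\|B\|u_0+o(1)$, it also gives $u_0^*v_0=o_\epsilon(1)$. Hence, uniformly for $|t|\le1$,

$$(u_0+tv_0)^*B(u_0+tv_0)=\|B\|\,(\bar t+o_\epsilon(1)).$$

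By Brouwer's theorem this vanishes at some $t=o_\epsilon(1)$. Let $u$ be the normalized vector $u_0+tv_0$, and let $v=Bu/|Bu|$. All four overlaps in Eq. (9) now vanish exactly, and $|\kappa||Bu|>2$ for small $\epsilon$.

The entries of $\sqrt N u$ and $\sqrt N v$ are thus asymptotically independent standard complex Gaussians. The assignment

$$b_i=\mathrm{sgn}\,\mathrm{Re}\big(e^{i\varphi}u_i\bar v_i\big)\tag{18}$$

gives $P\,\mathrm{diag}(b_i)\,v=\frac12e^{i\varphi}u+o(1)$. Redrawing each label at random with probability $1-\nu$ multiplies this by $\nu$, so that

$$PKPBu=-\tfrac12\,\nu e^{i\varphi}\kappa\,|Bu|\,u+o(1).$$

Because $|\kappa||Bu|>2$, we can choose $\varphi$ and $\nu\in(0,1)$ to make the prefactor one. Equation (16) then holds, which completes the proof of (B).

The same criterion yields the value $0.83$ in (C). Take $d=0$ and $\lambda_0=1$. Give three quarters of the neurons the time constant $1/\Lambda$ and the others $\Lambda$. For large $\Lambda$, the entries of $M$ approach one and zero, and $g$ approaches $3/4$.

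Let $Bu=\|B\|v$ with real unit vectors $u,v$. Choose orthonormal $y_1,y_2$ along $u+v$ and $u-v$, so that $y_1y_1^T-y_2y_2^T$ maps $v$ to $u$. Neuron $i$ is fast if the point $(y_{1i},y_{2i})$ makes an angle below $3\pi/8$ with the first coordinate axis. A Gaussian integral gives

$$PKP=\frac{\Lambda-1}{\Lambda+1}\,\frac{\sin(3\pi/4)}{\pi}\,\big(y_1y_1^T-y_2y_2^T\big)+o(1).$$

If the limit of $\|W(1-\frac34W)^{-1}\|$ exceeds $\sqrt2\,\pi$, we can thus satisfy Eq. (16) for a large fixed $\Lambda$ by redrawing labels as before.

For $R=0.83$, Eq. (4) shows that the least singular value of $1-0.91\cdot\frac34W$ tends to $0.2996\ldots<0.3$, and this limit decreases with $R$. By completing a square, $|w-0.91\cdot\frac34Ww|<0.3|w|$ is equivalent to $|\frac34Ww|>\frac{10}3|(1-\frac34W)w|$. The norm in question therefore exceeds $40/9>\sqrt2\,\pi$, as required.

For the stability statement in (C), split $W=S+A$ into its independent symmetric and antisymmetric parts. An imaginary root has a unit null vector with

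$$\mathrm{Re}\,[\bar v_i(Wv)_i]=|v_i|^2\quad\text{for all }i.\tag{19}$$

Summation gives $v^*Sv=1$, which is impossible for $R<1/\sqrt2$ because $\|S\|\to\sqrt2R$.

Now fix a small $\alpha$, and let $\mathcal V_0$ be spanned by the top $\lfloor\alpha N/2\rfloor$ eigenvectors of $S$. For $R$ sufficiently close to $1/\sqrt2$, the equation $v^*Sv=1$ makes $|Sv-v|$ and the distance from $v$ to $\mathcal V_0+i\mathcal V_0$ arbitrarily small. By Eq. (19), $\sum_i|\mathrm{Re}\,\bar v_i(Av)_i|$ is then arbitrarily small as well.

On the other hand, up to $O(\sqrt\alpha)$, the independent matrix $A$ maps $\mathcal V_0$ into $\mathcal V_0^\perp$ as $R/\sqrt2\approx1/2$ times an isometry. Apply Eq. (10) to $\mathcal V_0+A\mathcal V_0$ and $u=iAv$. The same sum is then close to $\frac12\mathbb E|\mathrm{Re}\,\bar VV'|$, where $V'$ is an independent copy of $V$. The real covariance matrix of $V$ has an eigenvalue of at least $1/2$, so this quantity is at least $1/(2\pi)$. The contradiction shows that $R_1>1/\sqrt2$.

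Finally, let $R>1$ and $T=\mathrm{diag}(\tau_i)$, scaled so that $1\le\tau_i\le\Lambda$. If the network is not unstable, the eigenvalues $a_j$ of $T^{-1}(1-W)$ lie in the half-disk $\mathrm{Re}\,a\ge0$, $|a|\le1+3R$. By Eq. (12), every polynomial has asymptotically the same normalized trace at $T^{-1}(1-W)$ as at $T^{-1}$, uniformly in $T$. By Runge's theorem this extends to $\ln(s+a)$ for fixed $s>0$. Since $|a_j|\le|s+a_j|$,

$$\frac1N\ln|\det(1-W)|\le\frac1N\sum_j\ln|s+a_j|+\frac1N\sum_i\ln\tau_i\le\ln(1+s\Lambda)+o(1).$$

For small $s$ this contradicts Eq. (3). The proof of the theorem is complete.

Combined with the relation of Ref. [3], the thresholds can be expressed through the measured width. To leading order near $R=1$, the critical spreads of time constants alone and of delays alone are

$$\eta_c\simeq\frac{2}{\sqrt{1+N\Delta^2}},\qquad\delta_c\simeq\sqrt{\frac{2\pi}{N(1+N\Delta^2)}}.\tag{20}$$

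The motor cortex data of Ref. [3] have $\Delta^2\approx0.03$. For $N=10^5$ and a time constant of $10\,\mathrm{ms}$, Eq. (20) gives about $\pm4\%$ and $\pm1.4\,\mu\mathrm s$. These numbers are only indicative, because the theorem takes $N\to\infty$ before $R\uparrow1$.

As the timing is moved from homogeneous toward one of the assignments above, the network comes arbitrarily close to instability while every integral covariance keeps its value. The first root to cross is oscillatory, since $1-W$ remains invertible. No statistic of integral covariances can therefore certify a positive decay rate without an assumption on timing, and near $R=1$ Eq. (20) gives the largest spreads such an assumption may allow. The opposite inference is more robust. Without delays, time constants of bounded ratio cannot postpone the instability beyond $R=1$, so a radius close to one does signal that a small increase in coupling destabilizes the network.

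Our results concern the worst case over assignments in the centered Gaussian model, and they do not say that cortex realizes such an assignment. They leave open the exact delay threshold at intermediate coupling and the point between $R_1$ and $0.83$ at which D-stability fails. It would also be interesting to know whether activity-dependent plasticity of delays or time constants drives a network toward assignments like Eqs. (14) and (18) or away from them.

---

[1] R. M. May, Nature **238**, 413 (1972).

[2] H. Sompolinsky, A. Crisanti, and H. J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[3] D. Dahmen, M. Diesmann, and M. Helias, *Distributions of covariances as a window into the operational regime of neuronal networks*, arXiv preprint (2016).

[4] D. Dahmen, S. Grün, M. Diesmann, and M. Helias, Proc. Natl. Acad. Sci. USA **116**, 13051 (2019); arXiv:1711.10930.

[5] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

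[6] Y. Ahmadian, F. Fumarola, and K. D. Miller, Phys. Rev. E **91**, 012820 (2015).

[7] T. Gibbs, J. Grilli, T. Rogers, and S. Allesina, Phys. Rev. E **98**, 022410 (2018).

[8] L. Stone, Sci. Rep. **8**, 8246 (2018).

[9] T. Chotibut, O. Evnin, and W. Horinouchi, arXiv:2512.12767.

[10] V. K. Jirsa and M. Ding, Phys. Rev. Lett. **93**, 070602 (2004).

[11] C. Bimbard, E. Ledoux, and S. Ostojic, Phys. Rev. E **94**, 062207 (2016).

[12] S. Lim and M. S. Goldman, Nat. Neurosci. **16**, 1306 (2013).

[13] K. J. Arrow and M. McManus, Econometrica **26**, 448 (1958).

[14] J. Doyle, IEE Proc. D **129**, 242 (1982); D. Hinrichsen and A. J. Pritchard, Syst. Control Lett. **8**, 105 (1986).

[15] A. Goldberg and N. M. Shnerb, arXiv:2608.20086.

[16] H. Schultz, Probab. Theory Relat. Fields **131**, 261 (2005); Z. Fan, Y. Sun, and Z. Wang, Ann. Stat. **49**, 1489 (2021). The latter treats GOE and deterministic matrices jointly; $W$ is a scaled off-diagonal block of a GOE matrix of size $2N$.

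[17] U. Haagerup and F. Larsen, J. Funct. Anal. **176**, 331 (2000).

[18] C. Bordenave and D. Chafaï, Probab. Surv. **9**, 1 (2012).

[19] U. Haagerup, T. Kemp, and R. Speicher, Trans. Am. Math. Soc. **362**, 6029 (2010). The same spectral edge appears in Ref. [5].

[20] D. Voiculescu, K. Dykema, and A. Nica, *Free Random Variables* (AMS, 1992).

[21] V. D. Milman and G. Schechtman, *Asymptotic Theory of Finite Dimensional Normed Spaces* (Springer, 1986).

[22] S. Rangan, P. Schniter, and A. K. Fletcher, IEEE Trans. Inf. Theory **65**, 6664 (2019).

[23] T. Tao, Probab. Theory Relat. Fields **155**, 231 (2013); S. T. Belinschi, H. Bercovici, M. Capitaine, and M. Février, Ann. Probab. **45**, 3571 (2017).

[24] U. Haagerup, Israel J. Math. **60**, 199 (1987).
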